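\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\gdec}{g^{\text{dec}}}
\newcommand{\glasso}{g^{\text{ae-lasso}}}
\newcommand{\gls}{g^{\text{ae-ls}}}
\newcommand{\typ}{\mathrm{typ}}
\newcommand{\good}{\mathrm{good}}

\title{Backpropagation Squares the Bias of Unrolled Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dictionary learning seeks atoms in which every data point has a sparse expansion. A common method unrolls iterative soft-thresholding into an autoencoder and trains it by backpropagation. For a fixed threshold $\lambda$, the analysis of Tolooshams and Ba gives an error bound of order $\lambda$, and its convergence theorems cover only the gradient that ignores the encoder. We prove that backpropagation through the whole network converges linearly to an explicit perturbation of the true dictionary, up to sampling error and a higher-order remainder. The perturbation is linear in $\lambda$ for the decoder and lasso gradients, and quadratic in $\lambda$ for the least-squares gradient. For random dictionaries we obtain the exact leading constant of the error of every atom. The results allow noise, finite depth, finite samples, and sparsity of order $m/\log m$ in dimension $m$, in place of $\sqrt m$. For sparsity polynomially smaller than $m$, the initial error may be a constant. Finally, we show that an extrapolated loss removes the bias while the thresholds stay fixed.
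\end{abstract}

\section{Introduction}
We study the recovery of a dictionary $D^*\in\R^{m\times p}$, $m\le p$, from samples
\begin{equation}\label{eq:model}
x=D^*z^*+\xi,
\end{equation}
where $z^*$ has $s$ non-zero entries and $\xi$ is noise. For a candidate dictionary $D$, the code is commonly estimated by the lasso,
\begin{equation}\label{eq:lasso}
\min_{z\in\R^p}\ \tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .
\end{equation}
Running $T$ steps of ISTA \cite{ddd} on \eqref{eq:lasso} defines an encoder with output $z_T$ \cite{gl}. The map $x\mapsto Dz_T$ is then an autoencoder whose only weight is $D$. Tolooshams and Ba \cite{tb} call this architecture PUDLE and compare three ways to train it. The gradient $\gdec$ differentiates the reconstruction error through the decoder alone. The gradients $\glasso$ and $\gls$ differentiate the lasso objective and the reconstruction error, respectively, through the whole network.

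Their recovery theorem for fixed $\lambda$ \cite[Theorem 4.12]{tb} bounds the squared error of each atom up to an additive term proportional to $\lambda^2$. It therefore certifies a radius of order $\lambda$ at best. Its companion \cite[Theorem 4.11]{tb} removes this term using thresholds computed from the unknown code. Both theorems concern $\gdec$, infinitely many noiseless samples, $s=O(\sqrt m)$, and an initial error $O(1/\log p)$.

Two questions remain. The first is whether training with the backpropagated gradients converges. The second is how much better $\gls$ is than the other two. Experiments in \cite{tb} favour $\gls$, and \cite[Theorem 4.10]{tb} compares upper bounds on the gradient errors. However, both upper bounds contain the amplitude error of the lasso, of order $\lambda\sqrt s$, so they do not separate the gradients. This paper answers both questions. Our contributions are the following.

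\begin{itemize}
\item {\bf Sharp bias of the learned dictionary}\quad For each gradient, atom $j$ approaches $D_j^*-\beta b_j$ at a linear rate, up to sampling error and a remainder (Theorem~\ref{thm:main}). The explicit vector $b_j$ is common to all three. With $a$ the mean amplitude of an active coefficient,
\[
\beta=2\lambda^2\quad\text{for }\gls,\qquad
\beta=\frac{a\lambda-2\lambda^2}{1-a\lambda}\quad\text{for }\gdec\text{ and }\glasso .
\]
For random dictionaries with $p=O(m)$, every atom has error $(\beta+o(1))(s-1)/\sqrt{mp}$ (Corollary~\ref{cor:random}). The separation thus comes with matching lower bounds.

\item {\bf A wider regime}\quad Suppose $p=O(m)$ and $\|D^*\|=O(1)$, as in \cite{tb}, and let $\lambda$ be a small constant. We allow sparsity of order $m/\log m$ and coherence of order $1/\log m$. The initial error may be a constant whenever $s\le m^{1-\Omega(1)}$. Noise and finite samples, both left open in \cite[Appendix B]{tb}, are included.

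\item {\bf Stability of the forward and backward pass}\quad Thresholds chosen in advance recover the signed support at every layer (Theorem~\ref{thm:supp}). The boundedness of the Jacobian, an assumption in \cite{tb}, follows (Theorem~\ref{thm:jac}).

\item {\bf Removal of the bias}\quad A negative $\ell_1$ weight in the training loss cancels the leading term of the bias. Combining two fixed thresholds cancels all of it, also under noise (Theorem~\ref{thm:extra}). Without noise, a predetermined decay of $\lambda$ gives linear convergence to $D^*$ for all three gradients (Theorem~\ref{thm:decay}).
\end{itemize}

\section{Related Works}
Local convergence of alternating minimization for overcomplete dictionaries was proved in \cite{aajn,agmm,cb,noodl}, for sparsity at most of order $\sqrt m$. Ruetz and Schnass \cite{rs} reached nearly linear sparsity, from a radius of order $1/\log p$, for MOD and ODL with thresholding and least-squares codes. Novikov and White \cite{nw} reached nearly linear sparsity by a spectral method that needs no initialization. These methods do not differentiate through the encoder. We borrow from Arora et al.\ \cite{agmm} the idea of tracking a column-wise and a spectral error together. A vector of the same type as $b_j$ appears there as the systematic error of a one-layer update.

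The closest work on the bias is by Gribonval, Jenatton and Bach \cite{gjb}. Under a cumulative coherence condition, they showed that the lasso objective has a local minimum within Frobenius distance $O(\lambda)$ of $D^*$. Like them, we use the closed form of the lasso on a known signed support. Their result is an upper bound for the lasso loss, and it does not address training dynamics.

Differentiation through the lasso appears in task-driven dictionary learning \cite{mbp}. The accuracy of unrolled gradients as estimates of the gradient of the inner optimal value is studied in \cite{apm,mmk}, without reference to $D^*$. Backpropagation under a generative dictionary model is analyzed in \cite{rang,nwh} for shallow autoencoders. We know of no earlier proof of dictionary recovery by backpropagation through a deep ISTA encoder, nor of an earlier determination of its bias.

Our proofs also use the random-sign approach to the lasso of \cite{cp}, the interpolation norm of \cite{ms}, the variable projection gradient of \cite{gp}, and decaying thresholds as in \cite{chen,tb}. Extrapolation in a regularization parameter is studied in \cite{bach}. No theorem of \cite{tb} is used.\footnote{The contraction constant $\psi$ obtained at the end of the proofs of Theorems 4.11 and 4.12 in \cite{tb} is not positive. We therefore prove contraction from scratch, also for $\gdec$.}

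\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $D_j$ for a column, and $D_S$ for the columns indexed by $S$. All dictionary iterates have unit-norm columns.

\begin{assumption}[Code and noise distribution]\label{as:code}
The support $S$ of $z^*$ is a uniformly random $s$-subset of $\{1,\dots,p\}$. Given $S$, the active entries are i.i.d.\ from a fixed symmetric law with variance $1$ and magnitude in $[C_{\min},C_{\max}]$, where $C_{\min}>0$. Their mean magnitude is $a$. The noise $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $z^*$.
\end{assumption}

Throughout, $c>0$ is a sufficiently small constant depending only on $C_{\min}$ and $C_{\max}$. The symbol $\lesssim$ hides factors that depend only on $C_{\min}$ and $C_{\max}$, and not on $c$.

Let $\mathcal P_b(v)=\sign(v)\max(|v|-b,0)$. For $\alpha\in(0,1]$ and $0<\lambda\le\lambda_0$, the encoder starts from $z_0=0$ and computes
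\begin{equation}\label{eq:enc}
z_{t+1}=\mathcal P_{\alpha\lambda_t}\big(z_t+\alpha D^\top(x-Dz_t)\big),\qquad
\lambda_t=\lambda+(\lambda_0-\lambda)\nu^t,\qquad \nu=1-\alpha/2 .
\end{equation}
The choice $\lambda_0=\lambda$ is plain ISTA with a fixed threshold. For $|\gamma|\le\lambda$, the per-sample gradients are
\[
\gdec=(Dz_T-x)z_T^\top,\qquad
g^\gamma=\nabla_D\Big[\tfrac12\|x-Dz_T(D)\|^2+\gamma\|z_T(D)\|_1\Big].
\]
Thus $\gls=g^0$ and $\glasso=g^\lambda$. Backpropagation uses derivative zero at kinks. \emph{In all statements, $\gdec$ is assigned the value $\gamma=\lambda$.} Put $\theta=s/p$. Update $l$ averages the chosen gradient over $n$ fresh samples, obtaining $g^{(l)}$, and sets
\begin{equation}\label{eq:update}
D_j^{(l+1)}=\frac{D_j^{(l)}-\theta^{-1}g_j^{(l)}}{\|D_j^{(l)}-\theta^{-1}g_j^{(l)}\|}.
\end{equation}
The initial dictionary is independent of the batches. Fix $L\ge\log\max\{p,T,n\}$ and define
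\[
\mu=\max_{i\ne j}|\langle D_i^*,D_j^*\rangle|,\qquad
\kappa=\theta\|D^*\|^2,\qquad \tau=\sqrt{\kappa L}+\mu L,\qquad \chi=\sqrt{pL/n}.
\]

\begin{assumption}[Generating dictionary]\label{as:dict}
$D^*$ has unit-norm columns and $\tau\le c\lambda_0$.
\end{assumption}

\begin{assumption}[Network]\label{as:net}
$\lambda_0\le c$, $\ \sigma\sqrt L\le c\lambda$, and $T\ge(16/\alpha)\log(p/\lambda)$.
\end{assumption}

\begin{definition}[Dictionary closeness]
Let $\Delta=D-D^*$, after a fixed choice of the order and signs of the atoms. Set
\[
\delta_0=\frac{c\lambda_0}{L}\log\frac{\lambda_0^2}{\kappa L},\qquad
r(D)=\max\Big\{\frac{\max_j\|\Delta_j\|}{\delta_0},\ \frac{\|\Delta\|}{2\|D^*\|}\Big\}.
\]
Thus $r(D)\le1$ is the $(\delta_0,2)$-closeness of \cite{agmm,tb}.
\end{definition}

\begin{assumption}[Batch size]\label{as:batch}
$\big(\lambda+\sigma\sqrt{m/s}\,\big)\chi\le c\,\delta_0\lambda/\lambda_0$.
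\end{assumption}

These four assumptions are in force unless stated otherwise. To read them, take $p=O(m)$, $\|D^*\|=O(1)$, $L=O(\log m)$, and a constant $\lambda_0=\lambda$. Then $\kappa$ has order $s/m$, and $s$ may be a small constant times $m/\log m$. The radius is always $\delta_0=\Omega(1/\log m)$, and without noise Assumption~\ref{as:batch} asks for $O(p\log^3p)$ samples. If $s\le m^{1-\Omega(1)}$, then $\delta_0=\Omega(1)$ and it asks for $O(p\log p)$ samples.

\section{Unrolled Dictionary Learning}
We first fix a dictionary $D$ with $r=r(D)\le\lambda/\lambda_0$ and analyze one pass through the network. All proofs are in Appendix~\ref{app}. For a sample with support $S$, define
\[
u=\sign(z_S^*),\quad G=D_S^\top D_S,\quad Q=I-D_SG^{-1}D_S^\top,\quad
\tilde z=G^{-1}D_S^\top x,\quad h=G^{-1}u,\quad \hat z=\tilde z-\lambda h .
\]
Vectors and matrices indexed by $S$ are padded with zeros when needed.

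\subsection{Forward pass}
\paragraph{Support recovery and preservation}
Beyond sparsity $\sqrt m$, the interference between atoms cannot be bounded by summing absolute values. We use the random signs instead, through a norm that remains controlled under composition of layers.

\begin{theorem}[Forward pass support recovery]\label{thm:supp}
With probability at least $1-e^{-20L}$ over one sample, $\sign(z_t)=\sign(z^*)$ for all $1\le t\le T$. On this event the same signs occur for all matrices in a neighbourhood of $D$.
\end{theorem}

\paragraph{Code and Jacobian convergence}
Let $J_t$ and $\hat J$ be the derivatives of $z_t$ and $\hat z$ with respect to $D$, where perturbations of $D$ carry the Frobenius norm.

\begin{theorem}[Forward pass convergence]\label{thm:jac}
The event of Theorem~\ref{thm:supp} can be chosen so that, on it, $\|\hat z\|+\|\hat J\|\lesssim\sqrt p$ and
$\|z_t-\hat z\|+\|J_t-\hat J\|\lesssim\sqrt p\,e^{-\alpha t/4}$ for all $t\le T$.
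\end{theorem}

\subsection{Backward pass}
The training loss enters through the scalars
\begin{equation}\label{eq:scalars}
w_1=a\gamma,\qquad w_2=\lambda^2-2\gamma\lambda,\qquad w=w_1+2w_2,\qquad
\beta=\frac{w}{1-w_1},\qquad \omega=\lambda^2+|\gamma| .
\end{equation}
The direction of the bias and the size of the sampling error are
\[
b_j=\frac{s-1}{p-1}\,\big(I-D_j^*D_j^{*\top}\big)D^*D^{*\top}D_j^*,\qquad
\zeta=\big(\omega+\sigma\sqrt{m/s}\,\big)\chi .
\]
Note that $\|b_j\|\le\kappa$ and $|\beta|\lesssim\omega$.

\paragraph{Local gradient estimations}
At logarithmic depth, each gradient is close to an explicit matrix.

\begin{theorem}[Local form of the gradients]\label{thm:local}
On the event of Theorem~\ref{thm:jac}, the per-sample gradient $g$ satisfies $\|g-\hat g\|_F\lesssim p\,e^{-\alpha T/4}$, where
\begin{equation}\label{eq:ghat}
\hat g=-Qx\,\tilde z^\top+\gamma\big(Qx\,h^\top-D_Sh\,\tilde z^\top\big)-w_2\,D_Sh\,h^\top .
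\end{equation}
\end{theorem}

This formula shows why the bias is squared. The residual $x-D_S\hat z=Qx+\lambda D_Sh$ is a sum of two orthogonal vectors. The reconstruction error therefore has no term linear in $\lambda$, and neither has its full derivative. A linear term returns if one freezes the encoder or adds $\lambda\|z_T\|_1$ to the loss.

\paragraph{Global gradient estimations}
The ideal gradient of \cite{tb}, computed from the true code, is $\theta\Delta$. The next theorem identifies the leading discrepancy from it.

\begin{theorem}[Global expansion of the gradients]\label{thm:global}
Let $g$ be the batch gradient, let $\delta=\max_j\|\Delta_j\|$, and define $R$ by
\[
\theta^{-1}g=(1-w_1)\Delta-(w_1+w_2)D+R .
\]
With probability at least $1-e^{-10L}$, there are scalars $|\varrho_j|\lesssim\delta+\sqrt\kappa\,(r+\omega\tau)$ such that, for all $j$,
\begin{align}
\|R\|&\lesssim\|D^*\|\big((\lambda_0+\chi)r+\omega\tau+\zeta\big),\label{eq:gop}\\
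\|R_j-wb_j-\varrho_jD_j^*\|&\lesssim(\delta+\sqrt\kappa+\chi)\delta+\kappa(r+\omega\tau)+\zeta .\label{eq:gcol}
\end{align}
\end{theorem}

Components along the atom are removed by the normalization in \eqref{eq:update}. What remains is $wb_j$. The noise appears only in the sampling error $\zeta$.

\paragraph{Towards unbiased estimation}
The expansion suggests three remedies. First, $w=0$ for $\gamma^\star=-2\lambda^2/(a-4\lambda)$, so a small negative $\ell_1$ weight improves on least squares. Second, for $\gamma=0$ the matrix \eqref{eq:ghat} is affine in $\lambda^2$. We may therefore run two networks with shared weights and fixed thresholds $\lambda$ and $2\lambda$, and train with
\[
g^{\text{ex}}=\tfrac43\,\gls[\lambda]-\tfrac13\,\gls[2\lambda].
\]
Third, without noise, $\lambda$ can decrease during training.

\paragraph{Dictionary learning}
We now state the main result. For plain ISTA, its initialization condition is $(\delta_0,2)$-closeness.

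\begin{theorem}[Dictionary learning with fixed $\lambda$]\label{thm:main}
Let $r(D^{(0)})\le\lambda/\lambda_0$, and run $K$ updates with $\gdec$ or with any $g^\gamma$, $|\gamma|\le\lambda$. With probability at least $1-Ke^{-10L}$, for all $l\le K$ we have $r(D^{(l)})\le\lambda/\lambda_0$ and
\begin{equation}\label{eq:main}
\max_j\big\|D_j^{(l)}-D_j^*+\beta\,b_j\big\|\ \lesssim\ 2^{-l}\delta_0+\omega\kappa\tau+\zeta .
\end{equation}
In particular, training with $\gls$ gives
\[
\max_j\|D_j^{(l)}-D_j^*\|\lesssim2^{-l}\delta_0+\lambda^2\kappa+\big(\lambda^2+\sigma\sqrt{m/s}\,\big)\sqrt{pL/n}.
\]
\end{theorem}

The remainder $\omega\kappa\tau$ is smaller by the factor $\tau$ than the scale $\omega\kappa$ of the bias. For random dictionaries $\|b_j\|$ has order $\kappa$, so \eqref{eq:main} bounds the error from both sides.

\begin{corollary}[Exact bias for random dictionaries]\label{cor:random}
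Let $m\to\infty$ with $p=O(m)$ and $2\le s=o(m/\log m)$. Let the atoms of $D^*$ be independent and uniform on the sphere. Fix the coefficient law, $\alpha$, $\gamma$, and $\lambda_0=\lambda\le c$. Take $n=m^5$, $L=5\log m$, $T=\lceil(16/\alpha)\log(p/\lambda)\rceil$, $\sigma\le c\lambda/\sqrt L$, and $r(D^{(0)})\le1$. With probability tending to one, uniformly over all $j$ and all $2\log_2m\le l\le m$,
\[
\|D_j^{(l)}-D_j^*\|=\big(|\beta|+o(1)\big)\frac{s-1}{\sqrt{mp}},\qquad
\beta=\begin{cases}
(a\lambda-2\lambda^2)/(1-a\lambda)&\text{for }\gdec,\ \glasso,\\
2\lambda^2&\text{for }\gls,\\
0&\text{for }g^{\gamma^\star}.
\end{cases}
\]
\end{corollary}

The other two remedies leave no bias term.

\begin{theorem}[Dictionary learning with two fixed thresholds]\label{thm:extra}
Let $\lambda_0=\lambda$ and $r(D^{(0)})\le1$, and train with $g^{\text{\rm ex}}$. With probability at least $1-Ke^{-10L}$, for all $l\le K$,
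\[
\max_j\|D_j^{(l)}-D_j^*\|\lesssim2^{-l}\delta_0+\sigma\sqrt{\frac{mpL}{sn}}+p^2e^{-\alpha T/4}.
\]
\end{theorem}

\begin{theorem}[Dictionary learning with variable $\lambda$]\label{thm:decay}
Let $\sigma=0$, $\chi\le c\delta_0/\lambda_0$, $T\ge(16/\alpha)\log(2^Kp/\lambda_0)$, and $r(D^{(0)})\le1$. Use $\lambda=2^{-l}\lambda_0$ at update $l$. With probability at least $1-Ke^{-10L}$, for all $l\le K$, we have $r(D^{(l)})\le2^{-l}$ when training with $\gdec$ or $\glasso$, and $r(D^{(l)})\le4^{-l}$ when training with $\gls$.
\end{theorem}

The analysis in \cite{tb} uses expected gradients, while its algorithm reuses one data set. Both settings are covered under the usual kind of restriction on the step size.

\begin{proposition}[Expected and full-batch gradients]\label{prop:full}
Drop Assumption~\ref{as:batch} and the condition $L\ge\log n$. Assume instead $\alpha\le1/(9\|D^*\|^2)$ and $L\ge\log(1/\lambda)$. For the expected gradient, \eqref{eq:main} holds for all $l$ with $\zeta=0$. The same holds with probability at least $1-1/p$ if one sample of size $n\ge(pT/\lambda)^{20}$ is reused at every update.
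\end{proposition}

\section{Conclusions}
We proved that backpropagation through an unrolled ISTA network learns the dictionary from a close initialization, and we computed where the atoms settle. The three gradients of PUDLE displace each atom along the same leading direction. The displacement is linear in the threshold for two of them and quadratic for the least-squares gradient. This explains the advantage observed in \cite{tb} and shows that it persists under noise. A suitable training loss removes the displacement, so a fixed threshold does not force a biased dictionary.

\appendix
\section{Appendix - proofs}\label{app}

\subsection{Notation}
Inside a vector identity, $O(y)$ denotes a vector of norm $\lesssim y$. The standard basis vectors are $e_j$. We set
\[
c_0=\frac1{200C_{\max}},\qquad \varepsilon=c_0\lambda_0,\qquad
\Lambda=\log\frac{\lambda_0^2}{\kappa L},\qquad \rho=1-\frac{3\alpha}4,\qquad \theta'=\frac{s-1}{p-1}\le\theta .
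\]
The constant $c$ is chosen last. Since $\|D^*\|^2\ge p/m\ge1$, we have $1/p\le\theta\le s/m\le\kappa$. As $\kappa L\le\tau^2\le c^2\lambda_0^2$, it follows that $L\le m$, $p\ge c^{-4}$, and $2\log(1/c)\le\Lambda\le L$. The assumptions then give
\begin{equation}\label{eq:basic}
\begin{gathered}
\mu\le c\lambda_0/L\le\delta_0\le c\lambda_0,\qquad \sqrt\kappa\le\tau\le c\lambda_0,\qquad \kappa\le\tau^2/L\le\tau\delta_0,\qquad \chi\le c,\\
|w_1|+|w_2|\le2\omega\le4\lambda,\qquad \zeta\le2c\delta_0\lambda/\lambda_0,\qquad
p^2e^{-\alpha T/4}\le\lambda^2p^{-2}\le\omega\kappa\tau .
\end{gathered}
\end{equation}
For the current dictionary, $r\le\lambda/\lambda_0\le1$ and $\delta=\max_j\|\Delta_j\|\le r\delta_0$. Hence
\begin{equation}\label{eq:basicD}
\theta\|D\|^2\le9\kappa,\qquad \theta\|\Delta\|^2\le4r^2\kappa,\qquad |\langle D_i,D_j\rangle|\le3\delta_0\quad(i\ne j).
\end{equation}
We use \eqref{eq:basic} and \eqref{eq:basicD} freely. Write $z=z_S^*$. Let $\bar H=(I-D^\top D)_S$ and $\bar B=D^\top\Delta_S$, both of size $p\times s$. Their rows in $S$ form $H=I-G$ and $B=D_S^\top\Delta_S$. Finally, $A=I-\alpha G$ and $F=G^{-1}B$. Since $x=D_Sz-\Delta_Sz+\xi$,
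\begin{equation}\label{eq:ident}
Qx=Q(\xi-\Delta_Sz),\qquad \tilde z=(I-F)z+G^{-1}D_S^\top\xi,\qquad Q\Delta_S=\Delta_S-D_SF .
\end{equation}

\subsection{Basic definitions and Lemmas}
We use three published inequalities. In the first two, $S$ is a uniformly random $s$-subset.
\begin{itemize}
\item[(F1)] \cite[Theorem 2.2]{t11}. Let $X_1,\dots,X_p$ be positive semidefinite $k\times k$ matrices with $\|X_i\|\le b$ and $\theta\|\sum_iX_i\|\le M$. Then $P(\|\sum_{i\in S}X_i\|\ge y)\le k(eM/y)^{y/b}$ for $y\ge eM$.
\item[(F2)] \cite[Theorem 3.1]{cd}, applied in the column span of $D^*$. Let $y\in(0,1)$ and $k\ge1$. If $\mu\le y/(2(1+k)\log p)$ and $\kappa\le y^2/(4e^2(1+k)\log p)$, then $P(\|D_S^{*\top}D_S^*-I\|\ge y)\le216p^{-k}$.
\item[(F3)] \cite[Theorem 1.6]{t12}. Let $X$ be a random matrix with at most $p$ rows and columns, with $\|X\|\le b$ and $\|\E XX^\top\|,\|\E X^\top X\|\le v$. With probability at least $1-2pe^{-30L}$, the average of $n$ independent copies is at spectral distance $\lesssim\sqrt{vL/n}+bL/n$ from $\E X$.
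\end{itemize}

\begin{definition}[Interpolation norms]
For a vector $v$, let $\|v\|_\diamond=\min\{\|v'\|_1+\sqrt L\|v''\|:v=v'+v''\}$. For a matrix $M$, let $N(M)$ be the largest $\|\cdot\|_\diamond$-norm of a row, and let $|M|_*=\max\{N(M),\|M\|\}$.
\end{definition}

\begin{lemma}[Products and tails]\label{lem:norm}
We have $\|v\|\le\|v\|_\diamond$, $|I|_*=1$, and $N(MM')\le N(M)|M'|_*$. Hence $|\cdot|_*$ is submultiplicative. If $y$ has independent symmetric entries bounded by $b$, then $|\langle v,y\rangle|\le8b\|v\|_\diamond$ with probability at least $1-2e^{-32L}$.
\end{lemma}
\begin{proof}
The first two claims follow from $L\ge1$. For a row $v'+v''$ of $M$, we have $\|v'M'\|_\diamond\le\|v'\|_1N(M')$ and $\|v''M'\|_\diamond\le\sqrt L\|v''\|\|M'\|$. This gives the product bound. For the tail bound, use $|\langle v',y\rangle|\le b\|v'\|_1$ and apply Hoeffding's inequality to $\langle v'',y\rangle$.
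\end{proof}

\begin{lemma}[Typical supports]\label{lem:typ}
Call $S$ \emph{typical} if
\[
N(\bar H)\le\varepsilon,\qquad N(\bar B)\le r\varepsilon,\qquad \|\Delta_S\|\le r\varepsilon/8,\qquad \|H\|\le62\tau+r\varepsilon/2 .
\]
This fails with probability at most $(3p+216)e^{-30L}$.
\end{lemma}
\begin{proof}
The second and third conditions are trivial if $r=0$. Every row $v$ of $I-D^\top D$, and of $D^\top\Delta/r$ if $r>0$, satisfies $\|v\|_\infty\le3\delta_0$ and $\theta\|v\|^2\le9\kappa$. Put $X_i=\min\{|v_i|,Lv_i^2/\varepsilon\}$. Split $v_S=v'+v''$, where $v'$ holds the entries of magnitude at least $\varepsilon/L$. Since $\sqrt L\|v''\|\le\varepsilon/2+L\|v''\|^2/(2\varepsilon)$,
\[
\|v_S\|_\diamond\le\varepsilon/2+\sum_{i\in S}X_i .
\]
Apply (F1) with $k=1$, $b=3\delta_0$, and $M=9L\kappa/\varepsilon$. For small $c$,
\[
P(\|v_S\|_\diamond>\varepsilon)\le\Big(\frac{18eL\kappa}{\varepsilon^2}\Big)^{\varepsilon/(6\delta_0)}
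\le\exp\Big(-\frac\Lambda2\cdot\frac{c_0L}{6c\Lambda}\Big)\le e^{-30L}.
\]
A union bound over the $2p$ rows gives the first two conditions.

Next apply (F1) to $X_i=\Delta_i\Delta_i^\top/r^2$, with $b=\delta_0^2$, $M=4\kappa$, and $y=\varepsilon^2/64$. For small $c$, again $eM/y\le e^{-\Lambda/2}$ and $y/b\ge\varepsilon/(6\delta_0)$. So the third condition fails with probability at most $me^{-30L}$.

Finally, (F2) with $k=30L/\log p$ and $y=62\tau$ gives $\|D_S^{*\top}D_S^*-I\|\le62\tau$, except with probability $216e^{-30L}$. Then $\|H\|\le62\tau+2\|D_S^*\|\|\Delta_S\|+\|\Delta_S\|^2\le62\tau+r\varepsilon/2$.
\end{proof}

For typical $S$, the identity $A=(1-\alpha)I+\alpha H$ and the Neumann series of $G^{-1}$ give
\begin{equation}\label{eq:typ}
|H|_*\le\varepsilon,\quad |B|_*\le r\varepsilon,\quad |A|_*\le\rho,\quad |G^{-1}|_*\le2,\quad |F|_*\le2r\varepsilon,\quad \|D_S\|\le2 .
\end{equation}

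\subsection{Forward pass proof details}
\begin{proof}[Proof of Theorem~\ref{thm:supp}]
Condition on a typical $S$. Define a linear recursion on $\R^S$ by
\begin{equation}\label{eq:lin}
y_0=0,\qquad y_{t+1}=Ay_t+\alpha D_S^\top x-\alpha\lambda_tu .
\end{equation}
Put $v_t=D^\top\xi-\bar Bz+\bar H(y_t-z)\in\R^p$. Substituting $x=D_Sz-\Delta_Sz+\xi$ gives
\begin{equation}\label{eq:pre}
y_t+\alpha D^\top(x-D_Sy_t)=(1-\alpha)y_t+\alpha(z^*+v_t)
\end{equation}
and $y_{t+1}-z=A(y_t-z)+\alpha(D_S^\top\xi-Bz-\lambda_tu)$. Let $\Sigma_t=\alpha\sum_{k<t}A^k$, so that $|\Sigma_t|_*\le4/3$. Solving the recursion yields $v_t=-M_tz-M_t'u+M_t''\xi$, where
\[
M_t=\bar HA^t+\bar B+\bar H\Sigma_tB,\qquad
M_t'=\alpha\sum_{k<t}\lambda_k\bar HA^{t-1-k},\qquad
M_t''=D^\top+\bar H\Sigma_tD_S^\top .
\]
These matrices do not depend on $z$ or $\xi$. We have $\max\{\rho^t,r\}\le\lambda_t/\lambda_0$, and $\lambda_k\le\nu^{k-t}\lambda_t$ for $k\le t$. By Lemma~\ref{lem:norm} and \eqref{eq:typ},
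\[
N(M_t)\le\varepsilon(\rho^t+2r)\le3c_0\lambda_t,\qquad
N(M_t')\le\frac{\alpha\varepsilon\lambda_t}{\nu-\rho}=4\varepsilon\lambda_t,
\]
and every row of $M_t''$ has Euclidean norm at most $2$. Apply Lemma~\ref{lem:norm} and the Gaussian tail bound to each row. Except with probability $6pTe^{-32L}$,
\begin{equation}\label{eq:v}
\|v_t\|_\infty\le24C_{\max}c_0\lambda_t+32\varepsilon\lambda_t+16\sigma\sqrt L\le\lambda_t/2\qquad\text{for all }t<T .
\end{equation}
The same tail bounds apply to the rows of $Fz$, $G^{-1}u$ and $G^{-1}D_S^\top\xi$. Together with Gaussian concentration and $L\le m$, they give, except with probability $(6p+1)e^{-32L}$,
\begin{equation}\label{eq:good}
\|\tilde z\|_\infty\lesssim1,\qquad \|h\|_\infty\lesssim1,\qquad \|\xi\|\le9\sigma\sqrt m .
\end{equation}
Call the sample \emph{good} if $S$ is typical and all these tail bounds hold. Since $p,T\le e^L$ and $p$ is large, a sample is good with probability at least $1-e^{-20L}$.

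For a good sample we use induction on $t$. Suppose $z_t=y_t$ and $u_iy_{t,i}\ge0$ for $i\in S$, which holds at $t=0$. By \eqref{eq:v}, the entries of \eqref{eq:pre} outside $S$ have magnitude at most $\alpha\lambda_t/2$. For $i\in S$, the $i$-th entry multiplied by $u_i$ is at least $\alpha(C_{\min}-\lambda_t/2)>\alpha\lambda_t$. Soft-thresholding therefore gives $z_{t+1}=y_{t+1}$ with signs $u$. All comparisons with the threshold are strict. By continuity, the signs and the identity $z_t=y_t$ persist in a neighbourhood of $D$ in $\R^{m\times p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jac}]
Take a good sample. Then $\|x\|+\|u\|\lesssim\sqrt p$, so \eqref{eq:typ} gives $\|\hat z\|+\|\hat J\|\lesssim\sqrt p$. As $\hat z=A\hat z+\alpha D_S^\top x-\alpha\lambda u$, the recursion \eqref{eq:lin} shows that, in a neighbourhood of $D$,
\[
z_t-\hat z=-A^t\hat z-\alpha(\lambda_0-\lambda)\sum_{k<t}\nu^kA^{t-1-k}u .
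\]
We have $\|A^k\|\le\nu^k$. The derivative of $A^k$ has norm at most $4\alpha k\rho^{k-1}\lesssim\nu^k$, because $\rho/\nu\le1-\alpha/4$. Hence the right side and its derivative have norm $\lesssim\sqrt p\,(1+\alpha t)\nu^t\lesssim\sqrt p\,e^{-\alpha t/4}$.
\end{proof}

\subsection{Local backward pass proof details}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
For a good sample, $z_T$ is supported on $S$ and $\|z_T\|_1=u^\top z_T$ near $D$. With $J_T^+$ the adjoint of $J_T$,
\[
g^\gamma=(D_Sz_T-x)z_T^\top+J_T^+\big(D_S^\top(D_Sz_T-x)+\gamma u\big),
\]
and $\gdec$ is the first term. By Theorem~\ref{thm:jac}, replacing $(z_T,J_T)$ with $(\hat z,\hat J)$ changes either gradient by $\lesssim pe^{-\alpha T/4}$. We evaluate the resulting expressions.

For $\gamma=\lambda$ the second term vanishes, since $G\hat z=D_S^\top x-\lambda u$. Both gradients then equal $-(Qx+\lambda D_Sh)(\tilde z-\lambda h)^\top$, which is \eqref{eq:ghat}. The same computation with $\gamma=\lambda=0$ gives $\nabla_D\frac12\|Qx\|^2=-Qx\,\tilde z^\top$.

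For $\gamma=0$, orthogonality gives $\frac12\|x-D_S\hat z\|^2=\frac12\|Qx\|^2+\frac{\lambda^2}2u^\top G^{-1}u$. Its gradient is $-Qx\,\tilde z^\top-\lambda^2D_Shh^\top$, again \eqref{eq:ghat}. Both sides are affine in $\gamma$, so the formula holds for every $\gamma$.
\end{proof}

\subsection{Global backward pass proof details}
\begin{lemma}[Mean gradient]\label{lem:mean}
The conclusions of Theorem~\ref{thm:global} hold deterministically, with $\chi=\zeta=0$, for the matrix $\E[\one_\typ\,\hat g]$ in place of $g$.
\end{lemma}
\begin{proof}
\emph{Conditional mean.} Fix a typical $S$. We have $\E zz^\top=\E uu^\top=I$ and $\E zu^\top=aI$. The only term of \eqref{eq:ghat} that is quadratic in $\xi$ has mean $-\sigma^2QD_SG^{-1}=0$. So \eqref{eq:ident} gives
\[
\E[\hat g\mid S]=(\Delta_S-D_SF)(I-F^\top-w_1G^{-1})+w_1D_SG^{-1}F^\top-D_S(w_1G^{-1}+w_2G^{-2}).
\]
Insert $G^{-1}=I+G^{-1}H=I+H+G^{-1}H^2$ and $G^{-2}=I+2H+G^{-2}(3I-2H)H^2$. This yields
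\begin{equation}\label{eq:cond}
\E[\hat g\mid S]=(1-w_1)\Delta_S-(w_1+w_2)D_S-wD_SH+\Delta_SU+D_SV,
\end{equation}
where
\begin{align*}
U&=-F^\top-w_1G^{-1}H,\\
V&=-F\big((1-w_1)I+U\big)+w_1G^{-1}F^\top-\big(w_1G^{-1}+w_2G^{-2}(3I-2H)\big)H^2 .
\end{align*}
By \eqref{eq:typ} and $\|H\|\lesssim\tau+\lambda_0r$, we have $\|U\|\lesssim\lambda_0$ and $\|V-wH\|\lesssim\lambda_0r+\omega\tau$. Also, $\pi_j:=P(S\text{ is not typical}\mid j\in S)\le p^{-19}$.

\emph{Spectral norm.} Let $X\in\R^{m\times p}$ be fixed, and let $M=M(S)$ have norm at most $b$ for typical $S$. For unit vectors $y$ and $v$, Cauchy--Schwarz gives
\[
|\E[\one_\typ\,y^\top X_SMv_S]|\le b\,(\E\|X_S^\top y\|^2)^{1/2}(\E\|v_S\|^2)^{1/2}\le b\,\theta\|X\| .
\]
After averaging and division by $\theta$, the last three terms of \eqref{eq:cond} therefore have norm $\lesssim\|D^*\|(\lambda_0r+\omega\tau)$. For the first two terms, $\theta^{-1}\E[\one_\typ X_S]=X\operatorname{diag}(1-\pi_j)$, and $\pi_j\le\tau\le\lambda_0$. This proves \eqref{eq:gop}.

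\emph{Columns.} Let $\E_j$ denote expectation given $j\in S$. Column $j$ of $\theta^{-1}\E[\one_\typ\hat g]$ equals $\E_j[\one_\typ\hat ge_j]$. For $v=v(S)\in\R^S$, put $[v]=(\E_j[\one_\typ\|v\|^2])^{1/2}$. For $i\ne j$ we have $P(i\in S\mid j\in S)=\theta'$. Cauchy--Schwarz gives $\sum_{i\ne j}(\E_j[\one_\typ v_i])^2\le\theta[v]^2$, and hence
\begin{equation}\label{eq:avg}
\E_j[\one_\typ X_Sv]=kX_j+O\big(\sqrt\theta\,\|X\|\,[v]\big)\qquad\text{for a scalar }|k|\le[v].
\end{equation}
Direct second moments give $[He_j]\le3\sqrt\kappa$ and $[\Delta_S^\top D_j]\le\delta+2r\sqrt\kappa$. Moreover, $\|Fe_j\|\lesssim\delta$ and $F^\top e_j=\Delta_S^\top D_j+\Delta_S^\top D_SG^{-1}He_j$. Therefore
\[
[F^\top e_j]\lesssim\delta+r\sqrt\kappa,\qquad [Ue_j]\lesssim\delta+\sqrt\kappa,
\]
\[
[Ve_j]\lesssim\delta+r(\delta+\sqrt\kappa)+\omega(\delta+r\sqrt\kappa)+\omega(\tau+r)\sqrt\kappa\lesssim\delta+\sqrt\kappa\,(r+\omega\tau).
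\]
Let $\mathcal E_0=(\delta+\sqrt\kappa)\delta+\kappa(r+\omega\tau)$. Apply \eqref{eq:avg} with $X=\Delta$ and with $X=D$, and write $D_j=D_j^*+\Delta_j$. We obtain
\[
\E_j[\one_\typ\Delta_SUe_j]=O(\mathcal E_0),\qquad
\E_j[\one_\typ D_SVe_j]=kD_j^*+O(\mathcal E_0),\qquad |k|\lesssim\delta+\sqrt\kappa\,(r+\omega\tau).
\]
For every $S$, column $j$ of the first three terms of \eqref{eq:cond} has norm $\lesssim\delta+\omega s$. Dropping $\one_\typ$ from these terms thus costs $\lesssim\pi_j(\delta+\omega s)\lesssim\mathcal E_0$. Finally,
\[
-\E_j[D_SHe_j]=\theta'(DD^\top-I)D_j=\theta'(D^*D^{*\top}-I)D_j^*+O(\kappa r)=b_j+k'D_j^*+O(\kappa r),
\]
with $|k'|\le\kappa$. Taking $\varrho_j=k+wk'$ and using $\omega\kappa\le\omega\tau\sqrt\kappa$ proves \eqref{eq:gcol}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By \eqref{eq:ghat} and \eqref{eq:ident}, $\hat g$ is a linear combination, with bounded deterministic coefficients, of the six matrices $\phi\psi^\top$ with
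\[
\phi\in\{Q\Delta_Sz,\ Q\xi,\ \omega D_Sh\},\qquad \psi\in\{\tilde z,\ h\}.
\]
Fix one pair and let $X=\one_\good\,\phi\psi^\top$. Put $\vartheta=\delta+\omega+\sigma\sqrt{m/s}$ and $\vartheta'=r+\omega+\sigma\sqrt{m/s}$.

For a good sample, $\|\Delta_Sz\|\lesssim\min\{s\delta,r\sqrt s\}$. With \eqref{eq:good}, this gives
\[
\|\phi\|\lesssim\min\{s\vartheta,\sqrt s\,\vartheta'\},\qquad \|\psi\|_\infty\lesssim1,\qquad \|X_j\|\lesssim s\vartheta,\qquad \|X\|\lesssim s\vartheta' .
\]
For typical $S$ and unit vectors $y\in\R^m$, $v\in\R^p$, \eqref{eq:ident} and \eqref{eq:typ} give
\[
\E[\|\phi\|^2\mid S]\lesssim s\vartheta^2,\qquad \E[\langle\psi,v\rangle^2\mid S]\lesssim\|v_S\|^2,
\]
\[
\E[\langle\phi,y\rangle^2\mid S]\lesssim\|\Delta_S^\top y\|^2+(r+\omega)^2\|D_S^\top y\|^2+\sigma^2 .
\]
In each second moment of $X$, bound one factor uniformly on good samples and average the other. Using $\theta\le s/m\le\kappa$, we get
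\[
\E\|X_j\|^2\lesssim\theta s\vartheta^2,\qquad \|\E XX^\top\|+\|\E X^\top X\|\lesssim s\kappa\vartheta'^2 .
\]
Apply (F3) to $X$ and to each of its columns, noting that $sL/n=\theta\chi^2$. After division by $\theta$, the batch average deviates from $\E X$ by $\lesssim\chi\vartheta=\chi\delta+\zeta$ in each column. In spectral norm it deviates by $\lesssim\|D^*\|\chi\vartheta'=\|D^*\|(\chi r+\zeta)$.

We next replace $\one_\good$ by $\one_\typ$ in the mean. For typical $S$, we have $\|\phi\|\lesssim s(\delta+\omega)+\|\xi\|$ and $\|\psi\|\lesssim\sqrt s+\|\xi\|$. H\"older's inequality gives
\begin{equation}\label{eq:trunc}
\theta^{-1}\,\E\big[(\one_\typ-\one_\good)\|\phi\|\|\psi\|\big]\lesssim p^{3/2}\vartheta\,e^{-10L}.
\end{equation}
The right side is at most $\chi\vartheta$, since $n,p\le e^L$.

With probability at least $1-ne^{-20L}$, every sample in the batch is good. By Theorem~\ref{thm:local}, replacing the true gradients by $\hat g$ then changes $\theta^{-1}g$ by $\lesssim p^2e^{-\alpha T/4}\le\omega\kappa\tau$. Adding these errors to Lemma~\ref{lem:mean} proves the bounds. The total failure probability is at most $ne^{-20L}+12p(p+1)e^{-30L}\le e^{-10L}$.
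\end{proof}

\subsection{Dictionary learning proof details}
Let $\Psi(D)=\max_j\|D_j-D_j^*+\beta b_j\|$.

\begin{lemma}[One update]\label{lem:step}
Suppose the conclusions of Theorem~\ref{thm:global} hold, and let $D^+$ be the result of \eqref{eq:update}. For a constant $C\lesssim1$,
\[
r(D^+)\le\tfrac18r+C(\omega\tau+\zeta/\delta_0),\qquad
\Psi(D^+)\le\tfrac18\Psi(D)+C(\kappa r+\omega\kappa\tau+\zeta).
\]
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the right side of \eqref{eq:gcol}. Put $q=(2w_1+w_2)/(1+w_1+w_2)$, so that $|q|\lesssim c$ and $w/(1+w_1+w_2)=(1-q)\beta$. The matrix $D^+$ is the column normalization of
\[
Y=\frac{D-\theta^{-1}g}{1+w_1+w_2}=D^*+q\Delta-\frac R{1+w_1+w_2}.
\]
With $\varrho_j'=\varrho_j/(1+w_1+w_2)$ and $W_j=q\Delta_j-(1-q)\beta b_j$, the bound \eqref{eq:gcol} reads
\begin{equation}\label{eq:Y}
Y_j=(1-\varrho_j')D_j^*+W_j+O(\mathcal E).
\end{equation}
Here $\|W_j\|\lesssim c\delta+\omega\kappa$, and $|\varrho_j'|$, $\|W_j\|$ and $\mathcal E$ are all $\lesssim c$. In particular $Y_j\ne0$. Since $|\varrho_j'|\|W_j\|\lesssim\mathcal E$, we have $Y_j/(1-\varrho_j')=D_j^*+W_j+O(\mathcal E)$.

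Now $b_j\perp D_j^*$ and $\langle\Delta_j,D_j^*\rangle=-\|\Delta_j\|^2/2$. Hence $|\|D_j^*+W_j\|^2-1|\lesssim\delta^2+\omega^2\kappa^2\lesssim\mathcal E$. Normalizing gives
\begin{equation}\label{eq:colstep}
D_j^+-D_j^*=q\Delta_j-(1-q)\beta b_j+O(\mathcal E).
\end{equation}
Adding $\beta b_j$ to both sides shows $\Psi(D^+)\le|q|\Psi(D)+O(\mathcal E)$. As $\delta\lesssim\Psi(D)+\omega\kappa$, we have $\mathcal E\lesssim c\Psi(D)+\kappa r+\omega\kappa\tau+\zeta$. The second claim follows for small $c$.

For the first claim, \eqref{eq:colstep} and $\kappa\le\tau\delta_0$ give
\[
\delta_0^{-1}\|D_j^+-D_j^*\|\lesssim\delta_0^{-1}\big(c\delta+\kappa(r+\omega)+\zeta\big)\lesssim cr+\omega\tau+\zeta/\delta_0 .
\]
By \eqref{eq:gop}, $\|Y-D^*\|\lesssim\|D^*\|(cr+\omega\tau+\zeta)$. By \eqref{eq:Y}, $|\|Y_j\|-1|\lesssim cr+\omega\tau+\zeta$. Since $D^+=Y\operatorname{diag}(1/\|Y_j\|)$, it follows that $\|D^+-D^*\|\lesssim\|D^*\|(cr+\omega\tau+\zeta)$. Taking $c$ small completes the proof.
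\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $r_l=r(D^{(l)})$ and $\Psi_l=\Psi(D^{(l)})$. Each batch is independent of the current iterate. So whenever $r_l\le\lambda/\lambda_0$, Lemma~\ref{lem:step} applies with conditional probability at least $1-e^{-10L}$. By \eqref{eq:basic}, $\omega\tau+\zeta/\delta_0\lesssim c\lambda/\lambda_0$, and hence $r_{l+1}\le\lambda/\lambda_0$. By induction, the lemma applies at all $K$ updates with the stated probability.

Its first inequality gives $r_l\lesssim8^{-l}+\omega\tau+\zeta/\delta_0$. Inserting this into the second and using $\kappa\le\delta_0$,
\[
\Psi_{l+1}\le\tfrac18\Psi_l+O\big(8^{-l}\delta_0+\omega\kappa\tau+\zeta\big).
\]
Since $\Psi_0\lesssim\delta_0$, this proves \eqref{eq:main}. For $\gls$ we have $\omega=\lambda^2$ and $\beta=2\lambda^2$, and the last bound follows from $\|b_j\|\le\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
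Write $D_i^*=f_i/\|f_i\|$ with independent standard Gaussian vectors $f_i$. By standard Gaussian bounds, with probability tending to one,
\[
\max_i\big|\|f_i\|^2/m-1\big|=o(1),\qquad \|(f_1,\dots,f_p)\|=O(\sqrt m),\qquad \mu=O\big(\sqrt{\log m/m}\big).
\]
Hence $\kappa=O(s/m)$ and $\tau=o(1)$. Also $(\lambda+\sigma\sqrt{m/s})\chi=O(m^{-3/2})$, so all assumptions hold for large $m$ and $\zeta=O(m^{-3/2})$. For $2\log_2m\le l\le m$, the right side of \eqref{eq:main} is $o(s/m)$.

It remains to compute $\|b_j\|$. Given $f_j$, let $y=(\langle f_i,D_j^*\rangle)_{i\ne j}$ and $\Xi=(I-D_j^*D_j^{*\top})(f_i)_{i\ne j}$. These are independent, so $\|\Xi y\|^2$ is a product of independent chi-square variables with $p-1$ and $m-1$ degrees of freedom. Their exponential concentration gives $\|y\|=O(\sqrt p)$ and $\|\Xi y\|=(1+o(1))\sqrt{mp}$ for all $j$ at once. Now
\[
b_j=\frac{\theta'}m\,\Xi\operatorname{diag}\big(m/\|f_i\|^2\big)\,y,\qquad \|\Xi\|=O(\sqrt m).
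\]
Thus $\|b_j\|=(1+o(1))(s-1)/\sqrt{mp}$ uniformly in $j$. This has order $s/m$, and the claim follows from \eqref{eq:main}. The listed values of $\beta$ come from \eqref{eq:scalars}; note that $|\gamma^\star|\le\lambda$ when $c\le C_{\min}/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
Doubling the thresholds doubles $M_t'$ and leaves $M_t$ and $M_t''$ unchanged. For a good sample, \eqref{eq:v} therefore holds for the second network with $2\lambda$ in place of $\lambda_t$. So Theorems~\ref{thm:supp}--\ref{thm:local} hold for both networks on the same event. Since $\frac43\lambda^2-\frac13(2\lambda)^2=0$, formula \eqref{eq:ghat} gives
\[
\|g^{\text{ex}}+Qx\,\tilde z^\top\|_F\lesssim pe^{-\alpha T/4}.
\]
The proofs of Theorem~\ref{thm:global}, Lemma~\ref{lem:step} and Theorem~\ref{thm:main} now apply with $w_1=w_2=\omega=\beta=0$. They used a lower bound on $\omega$ only to absorb the depth error $p^2e^{-\alpha T/4}$. We add this error to $\zeta$ instead. It is at most $\kappa\le\tau\delta_0$, so $\zeta\lesssim c\delta_0$ still holds.
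\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
The assumptions hold for every $\lambda=2^{-l}\lambda_0$ with $l\le K$. If $r_l\le2^{-l}$, Lemma~\ref{lem:step} applies with conditional probability at least $1-e^{-10L}$. Since $\zeta=\omega\chi$, it gives $r_{l+1}\le r_l/8+2Cc\,\omega/\lambda_0$. For $\gdec$ and $\glasso$ we have $\omega/\lambda_0\le2\cdot2^{-l}$. For $\gls$ we have $\omega/\lambda_0\le4^{-l}$. Both claims follow by induction when $c\le1/(16C)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
For $r(D)\le1$ we have $\alpha\|D\|^2\le1$ and $\|D\|\ge1$. For every sample, \eqref{eq:enc} then gives $\|z_{t+1}\|\le\|z_t\|+\|x\|$ and $\|J_{t+1}\|\le\|J_t\|+3T\|x\|$. As $\|D\|\le\sqrt p$, each per-sample gradient satisfies $\|g\|_F\lesssim pT^3(1+\|x\|^2)$. Moreover, $\|x\|\le C_{\max}\sqrt{\kappa p}+\|\xi\|$, so this envelope has root mean square $\lesssim p^2T^3$.

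By Cauchy--Schwarz, samples that are not good contribute $\lesssim p^3T^3e^{-10L}\le\lambda^2p^{-2}$ to $\theta^{-1}\E g$. The error \eqref{eq:trunc} obeys the same bound, because $\vartheta\lesssim\sqrt p$, and so does the depth error. Since $\lambda^2p^{-2}\le\omega\kappa\tau$, Lemma~\ref{lem:mean} gives the conclusions of Theorem~\ref{thm:global} for $\E g$, with $\chi=\zeta=0$, at every $D$ with $r(D)\le\lambda/\lambda_0$. The proof of Theorem~\ref{thm:main} then applies deterministically.

For a reused sample we need two standard facts. A class of sets with $d$ real parameters, whose membership is decided by $k$ arithmetic operations and comparisons, has VC dimension at most $4d(k+2)$ \cite[Theorem 8.4]{ab}. For a function class whose subgraphs have VC dimension $v$ and whose envelope has root mean square $b$, the expected uniform deviation of the empirical means is $\lesssim b\sqrt{v/n}$ \cite[Theorems 2.6.7 and 2.14.1]{vw}.

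Each entry of $g$ is computed from $D$ and $x$ in $O(mpT)$ operations, so $v\lesssim p^4T$. Sum over the $mp$ entries and apply Markov's inequality. With probability at least $1-1/p$, the sample average $g_n$ satisfies
\[
\sup_{r(D)\le1}\theta^{-1}\|g_n(D)-\E g(D)\|_F\lesssim p^8T^{7/2}n^{-1/2}\le\lambda^2p^{-2}.
\]
This error is also absorbed by $\omega\kappa\tau$, simultaneously for all iterates.
\end{proof}

\section{Appendix - future works and limitations}
\paragraph{Beyond exact support recovery}
Our proofs rely on recovering the signed support. This is why the sparsity is limited to order $m/\log m$ and the coefficients are bounded away from zero. We do not know whether the quadratic law holds at linear sparsity or for Gaussian coefficients.

\paragraph{Limitations}
The results are local, as are those of \cite{tb}. They require $\lambda_0$ to be below a small constant that we did not optimize. We assume a dimension-free bound on the coefficients, whereas \cite{tb} assumes sub-Gaussian coefficients and bounded signals. For a tight frame $b_j=0$, so Theorem~\ref{thm:main} gives only an upper bound and does not order the gradients. The sample size in Proposition~\ref{prop:full} is a crude polynomial.

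\end{document}
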